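# Stale Increments with Intersection Reweighting for Arbitrary Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an average of $n$ smooth convex functions held by $n$ workers, when the available worker follows a Markov chain that the algorithm cannot control. Under independent uniform sampling, the complexity is $\widetilde\Theta(n+\sqrt{n\kappa})$, where $\kappa$ is the condition number. For general chains, existing methods multiply their dependence on $\kappa$ by a mixing or hitting time, and the optimal cost has remained unknown. We determine it, up to logarithmic factors, for *every* irreducible chain. The answer is $\widetilde\Theta(t_{\rm hit}+t_\star\sqrt\kappa)$, where $t_{\rm hit}$ is the hitting time and $t_\star$ is a weighted round-trip time between sets of workers. The upper bound is attained by *stale increments with intersection reweighting (STAIR)*, an accelerated method that reuses estimates computed from old models and old samples. The lower bound holds for all randomized first-order algorithms. As one consequence, a random walk on a torus of dimension at least four is as efficient as independent sampling up to logarithms, although its mixing time is polynomial in $n$.

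## 1 Introduction

Many learning algorithms cannot choose which data they see next. In token-based decentralized training, a model travels along a random walk on a network and is updated by the worker that currently holds it. In asynchronous training, the order in which workers report may depend on who reported before. Both situations are modeled by *Markovian sampling*.

When workers are sampled independently and uniformly, accelerated variance reduction needs $\widetilde O(n+\sqrt{n\kappa})$ steps, however different the workers' data are. This is optimal (Woodworth and Srebro, 2016; Allen-Zhu, 2017; Lan and Zhou, 2018). Under Markovian sampling, consecutive gradients are biased and correlated. The usual remedies are to wait until the chain mixes, or to reduce the step size in proportion to the time needed to reach every worker. Even (2023) proved upper and lower bounds in terms of the hitting time, but these do not determine the complexity when the individual functions are smooth. It has therefore been open which property of a chain governs the cost of optimizing with it.

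Our starting point is the dual-delayed aggregation of Wang et al. (2024). Their asynchronous SGD method gives every worker equal weight in an aggregate whose entries use both stale models and stale samples. A stale sample has already influenced the current iterate, so they analyze it against an iterate that predates it. We use this idea for a different purpose. An accurate estimate from a Markov chain takes a long time to collect, and reusing it over many iterations spreads out that cost.

### 1.1 Our Contributions

1. We propose STAIR, which has three features:
   - It combines two stretches of the walk and subtracts their overlap. The mean squared error of this estimator decays as the inverse *square* of the length of the stretches.
   - It aggregates stale gradient increments at dyadic time scales, with a momentum scheme that tolerates the resulting persistent errors.
   - It evaluates at most two gradients per step. About the chain, it needs only the stationary distribution and an upper bound on $t_\star$.

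2. We prove that STAIR takes $\widetilde O(t_{\rm hit}+t_\star\sqrt\kappa)$ steps. We do not assume reversibility, aperiodicity, equal visit frequencies or bounded data heterogeneity.

3. We prove a matching lower bound for each individual chain, even when its transition matrix is known. On tori, the optimal complexity improves polynomially on the mixing-time and hitting-time approaches.

## 2 Problem Setup and Prior Art

Let $n\ge2$ and consider
$$
\min_{w\in\mathbb R^p}F(w):=\frac1n\sum_{i=1}^nF_i(w). \tag{1}
$$
Each $F_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We write $w^*$ for the minimizer and $F^*=F(w^*)$.

The active workers $j_1,j_2,\dots$ form an irreducible Markov chain on $[n]$, with transition matrix $P$ and stationary distribution $\pi$. At step $t$, the algorithm observes $j_t$ and may query the value and gradient of $F_{j_t}$ at up to $Q$ adaptively chosen points. Here $Q\ge2$ is any fixed number that does not depend on $p$. Our bounds do not depend on $Q$.

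Call $w$ *$\epsilon$-accurate* if $F(w)-F^*\le\epsilon(F(0)-F^*)$. Let $\mathcal T(P,\kappa,\epsilon)$ be the least number of steps after which some randomized algorithm returns an $\epsilon$-accurate point with probability at least $3/4$. The algorithm must do so for every dimension, instance and initial worker. The notations $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $n$, $\kappa$ and $1/\epsilon$.

Two parameters of the chain will appear. The first is $t_{\rm hit}$, the largest expected time to go from one worker to another. To define the second, take disjoint nonempty sets $A,B\subset[n]$. Delete from $j_1,\dots,j_t$ all entries outside $A\cup B$, and let $S_t(A,B)$ count the switches between $A$ and $B$ in what remains. Set
$$
R(A,B):=\lim_{t\to\infty}\frac{2t}{S_t(A,B)},
\qquad
t_\star:=\max_{\substack{A\cap B=\emptyset\\ |A|=|B|\ge1}}\sqrt{\frac{|A|}{n}}\;R(A,B). \tag{2}
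$$
Thus $R(A,B)$ is the mean duration of a round trip between the two sets. Lemma 1 shows that it is well defined and at most $2t_{\rm hit}$, so $t_\star\le\sqrt2\,t_{\rm hit}$. Under independent uniform sampling, $R(A,B)=2n/|A|$ for sets of equal size, and $t_\star=2\sqrt n$.

Markov chain SGD (Duchi et al., 2012; Sun et al., 2018) and its accelerated form (Beznosikov et al., 2023) have rates governed by the mixing time $t_{\rm mix}$. Their guarantees contain a term that grows with the heterogeneity of the local gradients and is polynomial in $1/\epsilon$.

The MC-SAG method of Even (2023) removes this term by storing the latest gradient of each worker, at the price of a factor $t_{\rm hit}$. Zhu et al. (2026) also analyze gradient tables under Markov sampling, by bounding the delays with high probability. The lower bounds of Even (2023) split a hard function between two workers. When smoothness is required of each $F_i$, such a construction captures only the singleton terms in (2). Appendix A discusses further work and the origins of our tools.

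## 3 Stale Increments with Intersection Reweighting (STAIR)

**Equalizing the workers.** The algorithm attaches to step $t$ an independent exponential *holding time* with mean $1/(n\pi_{j_t})$. These are bookkeeping weights and involve no actual waiting. Laying them end to end turns the walk into a continuous-time chain $Y$ with generator $\mathcal L=\operatorname{diag}(n\pi)(P-I)$. The stationary distribution of $Y$ is uniform. Put
$$
\rho:=2t_\star\sqrt{\ln(2n)}.
$$

A *probe of length $s$* starts $Y$ at the next unused step of the walk. It first discards a period equal to the sum of $r$ independent uniform variables on $[0,2\rho]$. It then records the next $s$ units of time and returns
$$
M_i=\frac ns\times(\text{recorded time spent at worker }i),\qquad i\in[n].
$$
The unused part of the last holding time is discarded.

**Intersection reweighting.** From two probes $M,M'$ of equal length, we form
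$$
W_i=M_i+M_i'-M_iM_i'. \tag{3}
$$
This weight vanishes unless worker $i$ was visited. The last term corrects for workers seen in both probes. The error $1-W_i=(1-M_i)(1-M_i')$ is a product of two nearly independent errors.

**Stale increments.** Let $b(k)$ be the largest power of two dividing $k$. At iteration $k$, we run two probes of length proportional to $b(k)$ and set
$$
\delta^k=\frac1n\sum_{i=1}^nW_i\big(\nabla F_i(w^k)-\nabla F_i(w^{k-b(k)})\big),
\qquad g^k=g^{k-b(k)}+\delta^k. \tag{4}
$$
Each visited worker evaluates two gradients. Unrolling the binary expansion of $k$ gives
$$
g^k=g^0+\sum_{j:\ j\le k<j+b(j)}\delta^j. \tag{5}
$$
The increment $\delta^j$ stays in the aggregate for $b(j)$ iterations, during which both its models and its samples become stale. Every dyadic scale uses about the same total probe length.

**Momentum with long memory.** Let $a_\ell=1/(\ell(\ell+1))$ for $\ell\ge1$, so that $\sum_\ell a_\ell=1$. We update
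$$
v^k=\sum_{\ell\ge1}a_\ell v^{k-\ell}-\eta\,(2g^{k-1}-g^{k-2}),
\qquad
w^k=\sum_{\ell\ge1}a_\ell w^{k-\ell}+v^k. \tag{6}
$$
For $k\le0$ we set $w^k=w^0$, $v^k=0$ and $g^k=g^0$. The heavy tail of $(a_\ell)$ supplies damping at every scale on which an error in (5) can persist.

Let $K$ be the least positive integer with $K\ge500\Lambda^{5/2}\sqrt\kappa$, where $\Lambda=\log_2(4K)$. The other parameters are
$$
\eta=\frac1{64L},\qquad m=\lceil25\Lambda^{3/2}\sqrt\kappa\rceil,\qquad J=\lceil\log_2(12/\epsilon)\rceil,\qquad r=\lceil\log_2(24KJ)\rceil.
$$

> **Algorithm 1: STAIR**
>
> **Input:** $\pi$, $t_\star$, $L$, $\mu$, $\epsilon$. Set $\bar w=0$.
>
> **For** each of $J$ epochs:
> 1. Set $w^0=\bar w$. Follow the walk until every worker has been visited, and form $g^0=\frac1n\sum_i\nabla F_i(w^0)$. We call this a *sweep*.
> 2. For $k=1,\dots,K$, compute $v^k$ and $w^k$ by (6), run two probes of length $12\rho\Lambda^2b(k)$, and compute $g^k$ by (3) and (4).
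> 3. Set $\bar w=w^s$, with $s$ uniform on $\{0,\dots,K-m\}$.
>
> **Output:** $\bar w$.

Any upper bound on $t_\star$ may be used as input. It then replaces $t_\star$ in the guarantee.

## 4 Theoretical Analysis

We collect the conditions from Section 2.

**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

**Assumption 2.** The chain $(j_t)$ is irreducible and independent of the algorithm's randomness.

### 4.1 Convergence Analysis of STAIR

Call a probe *ideal* if its recording starts from the uniform distribution, independently of everything before it. We first quantify the effect of (3).

**Proposition 1.** *Suppose that Assumption 2 holds.*

*(a) Conditionally on the past, the law of a probe is within $2^{-r}$ of the law of an ideal probe in total variation.*

*(b) Let $W$ be formed from two ideal probes of length $s$. Then $\mathbb EW_i=1$ for all $i$, and all fixed vectors $z_1,\dots,z_n$ satisfy*
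$$
\mathbb E\Big\|\frac1n\sum_i(W_i-1)z_i\Big\|^2\le\frac{4\rho^2}{s^2}\cdot\frac1n\sum_i\|z_i\|^2.
$$

The proof is in Appendix B.2. An ordinary time average has variance of order $1/s$. The rate $1/s^2$ lets us buy relative accuracy $1/b(k)$ at a cost linear in $b(k)$.

Now fix an epoch and condition on $w^0$. Write
$$
G^k=\nabla F(w^k),\qquad \Delta_k=F(w^k)-F^*,\qquad \zeta^k=\delta^k-(G^k-G^{k-b(k)}),
$$
$$
D(j,k)=F(w^j)-F(w^k)-\langle G^k,w^j-w^k\rangle\ge0.
$$
For the analysis, set $v^k=0$ for $k>K$, and define
$$
\mathcal D=\sum_{k=1}^K\sum_{j<k}a_{k-j}D(j,k),
\qquad
\mathcal V=\sum_{j,k\in\mathbb Z,\ j<k}a_{k-j}\|v^k-v^j\|^2.
$$

The main difficulty lies in the terms $\langle\zeta^j,v^k\rangle$ with $k>j$. They need not have mean zero, because $v^k$ depends on $\zeta^j$. Following the decomposition of Wang et al. (2024), we write
$$
\langle\zeta^j,v^k\rangle=\langle\zeta^j,v^j\rangle+\langle\zeta^j,v^k-v^j\rangle. \tag{7}
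$$
With ideal probes, the first term has mean zero. Bounding the second by a sum of single-step movements would lose a power of the delay. The long-range terms in $\mathcal V$ reduce this loss to a logarithm.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. In an epoch with ideal probes,*
$$
16L\,\mathbb E\mathcal V+\tfrac12\mathbb E\mathcal D\le\Lambda\Delta_0.
$$

The proof is in Appendix B.3. From this bound we deduce that each epoch halves the expected optimality gap.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon\in(0,1/4]$. From every initial worker, with probability at least $3/4$, Algorithm 1 returns an $\epsilon$-accurate point within*
$$
O\Big(\big(t_{\rm hit}\log n+t_\star\sqrt{\kappa\log n}\,\log^{11/2}(2\kappa J)\big)\log\frac1\epsilon\Big)
$$
*steps. The implied constant is universal.*

The proof is in Appendix B.4. Both terms are necessary for every chain.

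**Theorem 2.** *For every irreducible $P$, every $\kappa\ge8$ and every $\epsilon\in(0,1/4]$,*
$$
\mathcal T(P,\kappa,\epsilon)\ge\max\Big\{\frac{t_{\rm hit}}2,\ \frac{t_\star\sqrt\kappa}{70}\ln\frac1{2\epsilon}\Big\}.
$$

The proof is in Appendix B.5. The two theorems together determine the complexity.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$
\mathcal T(P,\kappa,\epsilon)=\widetilde\Theta\big(t_{\rm hit}+t_\star\sqrt\kappa\big).
$$

### 4.2 Comparisons with Prior Works

Table 1 compares the approaches when $\pi$ is uniform. The rows marked † are direct adaptations of known methods. We include them because they are stronger baselines than the gradient-table bound.

**Table 1.** Number of steps, omitting logarithms. In the first row, $\sigma^2$ bounds the gradient heterogeneity and $\epsilon'$ is the absolute accuracy.

| Approach | General chain | Four-dimensional torus |
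|---|---|---|
| Accelerated Markov SGD (Beznosikov et al., 2023) | $t_{\rm mix}\big(\sqrt\kappa+\frac{\sigma^2}{\mu\epsilon'}\big)$ | $\sqrt{n\kappa}+\frac{\sqrt n\sigma^2}{\mu\epsilon'}$ |
| Gradient table with a bounded-delay analysis (cf. Zhu et al., 2026) | $t_{\rm hit}\kappa$ | $n\kappa$ |
| Nesterov's method with one sweep per iteration† | $t_{\rm hit}\sqrt\kappa$ | $n\sqrt\kappa$ |
| Katyusha with sweeps, mixing between samples† | $t_{\rm hit}+\sqrt{t_{\rm hit}t_{\rm mix}\kappa}$ | $n+n^{3/4}\sqrt\kappa$ |
| **STAIR and the lower bound (this paper)** | $t_{\rm hit}+t_\star\sqrt\kappa$ | $n+\sqrt{n\kappa}$ |

**Mixing-Based Algorithms.** Waiting for the chain to mix yields one sample per mixing time, and discards all the other workers seen on the way. STAIR uses these workers. The correction in (3) cancels the leading effect of their correlation.

**Aggregation-Based Algorithms.** For smooth nonconvex functions, MC-SAG (Even, 2023) needs $\widetilde O(t_{\rm hit}L\Delta/\epsilon)$ steps to reach $\|\nabla F\|^2\le\epsilon$, where $\Delta=F(0)-\inf F$. Our aggregate improves this bound too, provided that $\pi$ is known.

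**Proposition 3.** *Suppose that Assumption 2 holds, each $F_i$ is $L$-smooth but possibly nonconvex, and $\Delta<\infty$. With probability at least $3/4$, gradient descent with the aggregate (4) finds $w$ with $\|\nabla F(w)\|^2\le\epsilon$ in $O(t_{\rm hit}+t_\star L\Delta/\epsilon)$ steps, up to polylogarithmic factors in $n$ and $L\Delta/\epsilon$.*

The proof is in Appendix B.6. We do not claim that this nonconvex bound is optimal.

## 5 Examples

For the deterministic cyclic order, $R(A,B)\le n$, with equality for two disjoint arcs. Corollary 1 then gives $\widetilde\Theta(n\sqrt\kappa)$. For independent uniform sampling, it gives $\widetilde\Theta(n+\sqrt{n\kappa})$. The two classical rates are thus cases of one formula.

For symmetric networks, $t_\star$ can be read from the spectrum. Call $P$ *transitive* if the permutations preserving it act transitively on $[n]$.

**Proposition 4.** *Let $P$ be irreducible, symmetric and transitive, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Put $Z=\sum_{k\ge2}(1-\lambda_k)^{-2}$. Then*
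$$
\sqrt{Z/\ln(2n)}\le t_\star\le\sqrt{8Z}.
$$

The proof is in Appendix B.7. For lazy chains of this kind, $\sqrt Z$ is the order of the expected time until the paths of two independent walks intersect (Peres et al., 2017). From this viewpoint, the factor $\sqrt n$ in variance reduction is the birthday bound.

Consider simple random walk on the torus $\mathbb Z_N^d$, with $d$ fixed and $n=N^d$. The numbers $1-\lambda_k$ have order $\|\xi\|^2/N^2$, where $\xi$ ranges over the nonzero integer vectors in $(-N/2,N/2]^d$. Hence $Z\asymp N^4\sum_\xi\|\xi\|^{-4}$. The standard hitting-time estimates (Levin and Peres, 2017, Chapter 10) complete the following table.

| $d$ | $t_{\rm hit}$ | $\sqrt Z$ | Optimal complexity, up to logarithms |
|---|---|---|---|
| $1$ | $n^2$ | $n^2$ | $n^2\sqrt\kappa$ |
| $2$ | $n\log n$ | $n$ | $n\sqrt\kappa$ |
| $3$ | $n$ | $n^{2/3}$ | $n+n^{2/3}\sqrt\kappa$ |
| $4$ | $n$ | $\sqrt{n\log n}$ | $n+\sqrt{n\kappa}$ |
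| $\ge5$ | $n$ | $\sqrt n$ | $n+\sqrt{n\kappa}$ |

## 6 Conclusion

We have determined the complexity of smooth, strongly convex finite-sum optimization under every irreducible Markov chain, up to logarithmic factors. The hitting time enters only additively, and the coefficient of $\sqrt\kappa$ is the round-trip parameter $t_\star$. Reusing stale estimates makes this rate attainable.

The result concerns steps and gradient evaluations. STAIR stores the iterates of an epoch, and we have not optimized its constants or logarithms. It remains open whether the same rate can be attained without knowing $\pi$.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
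- A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: From acceleration to variational inequalities. *NeurIPS*, 2023.
- D. Blatt, A. Hero, and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.*, 2007.
- J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
- H. Hendrikx. A principled framework for the design and analysis of token algorithms. *AISTATS*, 2023.
- G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 2018.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
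- X. Mao, K. Yuan, Y. Hu, Y. Gu, A. Sayed, and W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Trans. Signal Process.*, 2020.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer. Intersection and mixing times for reversible chains. *Electron. J. Probab.*, 2017.
- Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.*, 2015.
- J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.
- T. Sun, Y. Sun, and W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018.
- X. Wang, Y. Sun, H.-T. Wai, and J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966, 2024.
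- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
- F. Zhu, R. Heath, and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## Appendix A. Additional Related Works

**Token Algorithms.** Mao et al. (2020) give a random-walk method based on ADMM. Hendrikx (2023) develops accelerated and variance-reduced token methods, and handles general graphs by letting the walk mix between updates.

**Aggregation and Momentum.** Gradient tables originate in IAG (Blatt et al., 2007) and SAG (Schmidt et al., 2017). Nested and tree-structured gradient differences, as in (4), appear in Zhou et al. (2018) and Asi et al. (2021). Gradient extrapolation is used by Lan and Zhou (2018), and attraction toward an old iterate by Allen-Zhu (2017). Summing convexity inequalities over many lags is the idea behind Zames–Falb multipliers; see Lessard et al. (2016).

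**Estimators and Lower Bounds.** The product form of the error in (3) is familiar from doubly robust estimation (Robins et al., 1994). Definition (2) resembles the description of mixing times by hitting times of large sets (Peres and Sousi, 2015). Our lower bound uses the quadratic of Nesterov (2004), the odd–even split of Arjevani and Shamir (2015), and a variant of the flattening and random rotation of Woodworth and Srebro (2016).

## Appendix B. Proofs of Main Results

For $f:[n]\to\mathbb R$, write $\|f\|_u^2=\frac1n\sum_if(i)^2$. Let $P_s=e^{s\mathcal L}$ be the transition semigroup of $Y$, and define
$$
U_s(x,y)=\int_0^s\big(nP_\tau(x,y)-1\big)\,d\tau.
$$

### B.1 Technical Lemmas

**Lemma 1.** *The limit $R(A,B)$ exists almost surely and is a constant. It is unchanged by time reversal. For a stationary start, $\mathbb ES_t(A,B)\le2t/R(A,B)$. Moreover, $R(A,B)\le2t_{\rm hit}$, and $1/(n\pi_i)\le t_\star$ for every $i$.*

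*Proof.* Extend the stationary chain to all integer times. Mark a step if it visits one of $A,B$ and the preceding visit to $A\cup B$ was in the other set. The marks form a stationary ergodic sequence with some mean $\phi>0$. The number of marks in $[1,t]$ lies between $S_t$ and $S_t+1$. Hence $S_t/t\to\phi$ and $\mathbb ES_t\le t\phi$. Since every $\pi_i$ is positive, the limit holds from every initial state. Reversing a path does not change its number of switches.

Shrinking $A$ and $B$ cannot increase $S_t$. By the law of large numbers for successive round trips, $R(\{i\},\{j\})$ is the expected commute time between $i$ and $j$. This gives $R(A,B)\le2t_{\rm hit}$. Finally, each visit to $i$ takes part in at most two switches, so $1/\pi_i\le R(\{i\},\{j\})\le\sqrt n\,t_\star$. ∎

**Lemma 2.** *Let $h_y(x)$ be the expected time for $Y$ to reach $y$ from $x$. Then*
$$
\min_{c\in\mathbb R}\|h_y-c\|_u^2\le t_\star^2\ln(2n). \tag{8}
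$$
*Consequently, $\|U_s(\cdot,y)\|_u\le\rho$ and $\|U_s(x,\cdot)\|_u\le\rho$ for all $s,x,y$.*

*Proof.* The long-run holding time per step is $\sum_i\pi_i/(n\pi_i)=1$. So $R(A,B)$ is also the mean round-trip time of $Y$.

Order the values of $h_y$ as $h_{(1)}\le\dots\le h_{(n)}$. For $k\le n/2$, let $A$ consist of the first $k$ states in this order and $B$ of the last $k$. Let $\tau_A$ be the hitting time of $A$. The strong Markov property gives $h_y(x)\le\mathbb E_x\tau_A+h_{(k)}$. Therefore every passage from $B$ to $A$ has conditional expected duration at least $h_{(n+1-k)}-h_{(k)}$.

These durations have uniformly bounded conditional second moments, and each round trip contains one such passage. The martingale strong law gives
$$
h_{(n+1-k)}-h_{(k)}\le R(A,B)\le t_\star\sqrt{n/k}.
$$
Take $c$ to be a median of $h_y$. Pairing the $k$th smallest and $k$th largest values yields
$$
\|h_y-c\|_u^2\le\frac1n\sum_{k\le n/2}\big(h_{(n+1-k)}-h_{(k)}\big)^2\le t_\star^2\sum_{k\le n/2}\frac1k\le t_\star^2\ln(2n).
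$$

Next, $\mathcal Lh_y=-1$ away from $y$, and $\mathcal Lh_y$ has mean zero under the uniform distribution. Thus $\mathcal Lh_y=n\mathbf 1_y-1$. Integrating gives $U_s(\cdot,y)=P_sh_y-h_y$. Since $P_s$ fixes constants and contracts $\|\cdot\|_u$, we obtain $\|U_s(\cdot,y)\|_u\le2\|h_y-c\|_u\le\rho$.

Apply the same construction to the reversed walk. Its continuous-time generator is $\mathcal L^\top$, and it has the same $t_\star$ by Lemma 1. This gives the bound on $U_s(x,\cdot)$. ∎

For a sequence of vectors $(z^k)$ and an integer interval $I$, define
$$
\mathcal E_I(z)=\sum_{j,k\in I,\ j<k}a_{k-j}\|z^k-z^j\|^2.
$$

**Lemma 3.** *For all $j<k$, we have $\|z^k-z^j\|^2\le4\ln(k-j+1)\,\mathcal E_{[j,k]}(z)$.*

*Proof.* Take $j=0$, and let $\bar z_i$ be the average of $z^0,\dots,z^i$. Then $\bar z_i-\bar z_{i-1}=a_i\sum_{l=0}^{i-1}(z^i-z^l)$, so
$$
\bar z_k-z^0=\sum_{i=1}^k\sum_{l=0}^{i-1}a_i(z^i-z^l).
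$$
The weights sum to $\sum_{i=1}^k1/(i+1)\le\ln(k+1)$, and $a_i\le a_{i-l}$. Cauchy–Schwarz gives $\|\bar z_k-z^0\|^2\le\ln(k+1)\,\mathcal E_{[0,k]}(z)$. Reversing the sequence gives the same bound for $\|\bar z_k-z^k\|^2$. The triangle inequality completes the proof. ∎

### B.2 Proof of Proposition 1

(a) Run $Y$ from $x$ for a time that is uniform on $[0,2\rho]$. By Lemma 2, the total variation distance of the resulting state from uniform is
$$
\frac1{4\rho}\cdot\frac1n\sum_y|U_{2\rho}(x,y)|\le\frac14.
$$
Any two rows of this transition kernel are therefore within distance $1/2$. The kernel preserves the uniform distribution, so after $r$ applications the distance from uniform is at most $2^{-r}$. The Markov property transfers this bound to the recorded path.

(b) Ideal probes are independent and have $\mathbb EM_i=1$, so $\mathbb EW_i=1$. Let $C_{xy}=\operatorname{Cov}(M_x,M_y)$. Splitting the double time integral according to which time comes first gives
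$$
C_{xy}=\frac1{s^2}\int_0^s\big(U_\tau(x,y)+U_\tau(y,x)\big)\,d\tau.
$$
Lemma 2 and Minkowski's inequality give $\frac1n\sum_yC_{xy}^2\le4\rho^2/s^2$ for every $x$. Independence of the two probes gives $\mathbb E(W_x-1)(W_y-1)=C_{xy}^2$. Hence
$$
\mathbb E\Big\|\frac1n\sum_i(W_i-1)z_i\Big\|^2
=\frac1{n^2}\sum_{x,y}C_{xy}^2\langle z_x,z_y\rangle
\le\frac1{n^2}\sum_{x,y}C_{xy}^2\|z_x\|^2
\le\frac{4\rho^2}{s^2}\cdot\frac1n\sum_x\|z_x\|^2.
$$
The first inequality uses the symmetry of $C$. ∎

### B.3 Proof of Proposition 2

Since $0\le M_i\le n$, all variables in an epoch are bounded given $w^0$, and all expectations below are finite. We will use that $\Lambda$ is at least each of $2$, $\ln(K+2)$ and $\sum_{k\le K}1/k$. It also bounds the number of distinct values of $b(k)$ for $k\le K$.

**Size of the errors.** Let $\Gamma^k=n^{-1/2}(\nabla F_1(w^k),\dots,\nabla F_n(w^k))$. Convexity and smoothness of each $F_i$ give
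$$
\|G^k-G^j\|^2\le\|\Gamma^k-\Gamma^j\|^2\le2LD(j,k). \tag{9}
$$
The vectors $w^j$ and $v^j$ are determined before the probes of iteration $j$. By Proposition 1(b), the $\zeta^j$ are martingale differences, and
$$
b(j)^2\,\mathbb E\|\zeta^j\|^2\le\frac1{36\Lambda^4}\,\mathbb E\|\Gamma^j-\Gamma^{j-b(j)}\|^2. \tag{10}
$$
Indices with $b(j)=b$ are spaced $2b$ apart, so their intervals $[j-b,j]\subset[0,K]$ are disjoint. Apply Lemma 3, sum over the values of $b$, and use (9):
$$
\sum_{j=1}^Kb(j)^2\,\mathbb E\|\zeta^j\|^2
\le\frac{4\Lambda^2}{36\Lambda^4}\,\mathbb E\,\mathcal E_{[0,K]}(\Gamma)
\le\frac{2L}{9\Lambda^2}\,\mathbb E\mathcal D. \tag{11}
$$

**An energy inequality.** Put $e^k=g^k-G^k$ and $d^k=G^k-G^{k-1}$. Both vanish for $k\le0$. By (4) and (5),
$$
e^k=\sum_{j:\ j\le k<j+b(j)}\zeta^j. \tag{12}
$$
For $1\le k\le K$, the first update in (6) can be written as
$$
\frac1\eta\Big(v^k-\sum_\ell a_\ell v^{k-\ell}\Big)+G^k=(d^k-d^{k-1})-(2e^{k-1}-e^{k-2}). \tag{13}
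$$
We take the inner product with $v^k$ and sum over $k$. Since $v$ is supported on $[1,K]$,
$$
\sum_{k=1}^K\Big\langle v^k,v^k-\sum_\ell a_\ell v^{k-\ell}\Big\rangle=\frac{\mathcal V}2.
$$
The second update in (6) gives
$$
\langle G^k,v^k\rangle=\sum_\ell a_\ell\big(\Delta_k-\Delta_{k-\ell}+D(k-\ell,k)\big).
$$
Using $\sum_{\ell\ge k}a_\ell=1/k$, we find
$$
\sum_{k=1}^K\langle G^k,v^k\rangle
=\mathcal D+\sum_{k=1}^K\frac{\Delta_k}{K-k+1}-\Delta_0\sum_{k=1}^K\frac1k
\ge\mathcal D-\Lambda\Delta_0.
$$
Summation by parts on the right side of (13), together with (12), now yields
$$
\frac{\mathcal V}{2\eta}+\mathcal D\le\Lambda\Delta_0+X_1-X_2, \tag{14}
$$
where
$$
X_1=\sum_{k=1}^K\langle d^k,v^k-v^{k+1}\rangle,
\qquad
X_2=\sum_{j=1}^K\Big\langle\zeta^j,\sum_{k=j}^{j+b(j)-1}(2v^{k+1}-v^{k+2})\Big\rangle.
$$

**Bounding $X_1$.** Since $a_1=1/2$, inequality (9) gives $\sum_{k=1}^K\|d^k\|^2\le4L\mathcal D$. Likewise, $\sum_k\|v^k-v^{k+1}\|^2\le2\mathcal V$. Hence
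$$
\mathbb EX_1\le\sqrt{8L\,\mathbb E\mathcal D\,\mathbb E\mathcal V}.
$$

**Bounding $X_2$.** By (7), we may subtract $v^j$ from each term of the inner sum without changing the expectation. Let $I_j=[j,j+b(j)+1]$. Lemma 3 gives
$$
\Big\|\sum_{k=j}^{j+b(j)-1}(2v^{k+1}-v^{k+2}-v^j)\Big\|\le6b(j)\sqrt{\Lambda\,\mathcal E_{I_j}(v)}.
$$
Two intervals $I_j$ with the same value of $b(j)$ share at most one point. Therefore $\sum_j\mathcal E_{I_j}(v)\le\Lambda\mathcal V$. By Cauchy–Schwarz and (11),
$$
|\mathbb EX_2|\le6\Lambda\sqrt{\frac{2L}{9\Lambda^2}\,\mathbb E\mathcal D\,\mathbb E\mathcal V}
=\sqrt{8L\,\mathbb E\mathcal D\,\mathbb E\mathcal V}.
$$

The two bounds sum to at most $\frac12\mathbb E\mathcal D+16L\,\mathbb E\mathcal V$. Substituting into (14), with $1/(2\eta)=32L$, proves the proposition. ∎

### B.4 Proof of Theorem 1

**Contraction in an ideal epoch.** Convexity gives $\Delta_s\le\langle G^k,w^s-w^*\rangle+D(s,k)$. For $0\le s\le K-m$, average this over $k=s+1,\dots,s+m$. Let $\bar G_s$ be the average of the corresponding gradients. Strong convexity gives
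$$
\langle\bar G_s,w^s-w^*\rangle\le\frac{\|\bar G_s\|^2}\mu+\frac\mu4\|w^s-w^*\|^2\le\frac{\|\bar G_s\|^2}\mu+\frac{\Delta_s}2.
$$
Since $a_\ell\ge1/(m(m+1))$ for $\ell\le m$, it follows that
$$
\sum_{s=0}^{K-m}\Delta_s\le\frac2\mu\sum_{s=0}^{K-m}\|\bar G_s\|^2+2(m+1)\mathcal D. \tag{15}
$$

Define $y^k=\sum_{j\ge0}v^{k-j}/(j+1)$. Then $y^k-y^{k-1}=v^k-\sum_\ell a_\ell v^{k-\ell}$. Summing (13) over the window gives
$$
m\bar G_s=-\frac{y^{s+m}-y^s}\eta+(d^{s+m}-d^s)-\sum_{k=s+1}^{s+m}(2e^{k-1}-e^{k-2}). \tag{16}
$$
We bound the three terms using $\mathbb E\mathcal V\le\Lambda\Delta_0/(16L)$ and $\mathbb E\mathcal D\le2\Lambda\Delta_0$, which follow from Proposition 2.

For the first term, only indices $j<K$ contribute to $y^{s+m}-y^s$. Minkowski's inequality and Lemma 3 give
$$
\sum_s\|y^{s+m}-y^s\|^2\le\Lambda^2\sum_{k\in\mathbb Z}\|v^{k+m}-v^k\|^2\le4\Lambda^3m\mathcal V.
$$
Here we used that each pair of distinct indices lies in at most $m$ intervals $[k,k+m]$. After division by $\eta^2$, the expectation is at most $1024\Lambda^4mL\Delta_0$.

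For the second term,
$$
\sum_s\mathbb E\|d^{s+m}-d^s\|^2\le16L\,\mathbb E\mathcal D\le32\Lambda L\Delta_0.
$$

By (12), the third term has the form $\sum_jc_{sj}\zeta^j$. The coefficients are deterministic and satisfy $|c_{sj}|\le3b(j)$ and $\sum_s|c_{sj}|\le3mb(j)$. Orthogonality of martingale differences and (11) give
$$
\sum_s\mathbb E\Big\|\sum_jc_{sj}\zeta^j\Big\|^2\le9m\sum_jb(j)^2\,\mathbb E\|\zeta^j\|^2\le2mL\Delta_0.
$$

Since $\Lambda\ge2$, Minkowski's inequality in (16) yields $\sum_s\mathbb E\|\bar G_s\|^2\le35^2\Lambda^4L\Delta_0/m$. By (15) and the choice of $m$,
$$
\sum_{s=0}^{K-m}\mathbb E\Delta_s\le\Big(\frac{2450\Lambda^4\kappa}m+4(m+1)\Lambda\Big)\Delta_0\le201\Lambda^{5/2}\sqrt\kappa\,\Delta_0.
$$
There are $K-m+1\ge487\Lambda^{5/2}\sqrt\kappa$ terms. So the output of the epoch has expected gap at most $\Delta_0/2$.

**Accuracy.** With ideal probes, Markov's inequality shows that the final point fails to be $\epsilon$-accurate with probability at most $2^{-J}/\epsilon\le1/12$.

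Sweeps return exact gradients. The output therefore depends only on the $2KJ$ probe vectors and the independently chosen output indices. By Proposition 1(a), applied successively, the joint law of the actual probes is within $2KJ\,2^{-r}\le1/12$ of the ideal law. The actual failure probability is at most $1/6$.

**Number of steps.** Matthews' bound states that an irreducible chain has expected cover time at most $t_{\rm hit}\sum_{k<n}1/k$ (Levin and Peres, 2017, Theorem 11.2). A sweep thus takes $O(t_{\rm hit}\log n)$ expected steps.

Let $N$ be the number of steps used by all probes of one epoch, and number these steps from $1$. Then $N$ is a stopping time. It has finite mean, because the mean holding times are bounded below and the probes have bounded duration. Let $N_i$ count the visits to $i$ among these steps, and let $H$ be their total holding time.

Write $\bar h_i(x)$ for the expected number of steps from $x$ to $i$. As in Lemma 2, $(P-I)\bar h_i=\mathbf 1_i/\pi_i-1$. Optional stopping gives
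$$
\frac{\mathbb EN_i}{\pi_i}-\mathbb EN=\mathbb E\bar h_i(j_{N+1})-\mathbb E\bar h_i(j_1)\ge-t_{\rm hit}.
$$
Whether a step is used is decided before its holding time is drawn. Hence
$$
\mathbb EH=\sum_i\frac{\mathbb EN_i}{n\pi_i}\ge\mathbb EN-t_{\rm hit}.
$$

By memorylessness and Lemma 1, the remainder discarded at the end of each probe has mean at most $t_\star$. Also $\sum_{k\le K}b(k)\le K\Lambda$. Therefore
$$
\mathbb EN\le t_{\rm hit}+24\rho\Lambda^3K+2K(2\rho r+t_\star). \tag{17}
$$
We have $\Lambda=O(\log(2\kappa))$, $K=O(\sqrt\kappa\log^{5/2}(2\kappa))$ and $r=O(\log(2\kappa J))$. Summing over the $J$ epochs gives the stated bound in expectation. The number of steps exceeds twelve times its mean with probability at most $1/12$. The total failure probability is at most $1/4$. ∎

### B.5 Proof of Theorem 2

Suppose that an algorithm meets the definition of $\mathcal T$ with $t$ steps.

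**The hitting-time term.** Fix a worker $y$. In one dimension, take $F_i(w)=\mu w^2/2$ for $i\ne y$, and $F_y(w)=\mu w^2/2\pm w$. The two instances have disjoint sets of $\epsilon$-accurate points. They cannot be distinguished until $y$ is visited.

The two success probabilities thus sum to at most $2-\Pr(y\text{ is not visited})$. From every start, $y$ must be visited within $t$ steps with probability at least $1/2$. The Markov property gives
$$
t_{\rm hit}\le2t. \tag{18}
$$

**The hard instance.** Let $A,B$ attain the maximum in (2), and write $q=|A|/n$ and $R=R(A,B)$. Let $u_1,\dots,u_N$ be orthonormal vectors in $\mathbb R^p$. For a small $c>0$, define the *links*
$$
\psi_j(w)=\big(|\langle u_j-u_{j+1},w\rangle|-c\|w\|\big)_+^2,\qquad1\le j<N.
$$
Workers in $A$ hold the odd links, and workers in $B$ hold the even links. Other workers hold none. Set
$$
F_i(w)=\mu\|w\|^2-\langle u_1,w\rangle+\frac L8\sum_{j\text{ held by }i}\psi_j(w).
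$$
We will choose $N$, then $c$, then $p$.

Each link has a Lipschitz gradient. Its value and gradient vanish wherever $|\langle u_j-u_{j+1},w\rangle|\le c\|w\|$. Elsewhere, let $\hat w=w/\|w\|$, and let $z=\pm(u_j-u_{j+1})$ have the sign for which $\langle z,w\rangle>0$. Then
$$
\nabla^2\psi_j=2(z-c\hat w)(z-c\hat w)^\top-2c\big(\langle z,\hat w\rangle-c\big)(I-\hat w\hat w^\top)=2zz^\top+O(c).
$$
The error is in operator norm, uniformly in $w$ and $p$.

The vectors $u_j-u_{j+1}$ held by one worker are orthogonal and have squared norm $2$. So almost everywhere, the eigenvalues of $\nabla^2F_i$ lie within $O(cNL)$ of $[2\mu,\,2\mu+L/2]$. Since $\kappa\ge8$, Assumption 1 holds for all sufficiently small $c$.

**Accurate points use many coordinates.** Write $x_j=\langle u_j,w\rangle$. At $c=0$, the objective is
$$
F^0(w)=\mu\|w\|^2-x_1+\frac{qL}8\sum_{j<N}(x_j-x_{j+1})^2.
$$
Define $\theta>0$ by $2(\cosh\theta-1)=8/(q\kappa)$, so that $\theta\le\sqrt{8/(q\kappa)}$. The optimality conditions give
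$$
x_j^*\propto\cosh\big((N+\tfrac12-j)\theta\big),\qquad2\mu\sum_jx_j^*=1,\qquad F^0(0)-\min F^0=\frac{x_1^*}2.
$$
With $\omega=e^{-\theta}$, we have $x_j^*\to(1-\omega)\omega^{j-1}/(2\mu)$ as $N\to\infty$.

Let $k=\lfloor\ln(1/(2\epsilon))/(2\theta)\rfloor$. A point with $x_j=0$ for all $j>k$ has gap at least $\mu\sum_{j>k}(x_j^*)^2$. The ratio of this bound to the initial gap tends to $\omega^{2k}/(1+\omega)>\epsilon$. Fix $N>k$ for which the ratio is strictly greater than $\epsilon$.

Now $|F(w)-F^0(w)|=O(cNL)\|w\|^2$, and every point with $F(w)\le F(0)$ has norm at most $2/\mu$. If such a point satisfies
$$
|\langle u_j,w\rangle|\le\tfrac c2\|w\|\quad\text{for all }j>k, \tag{19}
$$
then it lies within $c\sqrt N/\mu$ of the subspace on which $x_j=0$ for all $j>k$. These estimates do not depend on $p$. We can therefore fix $c>0$ so that no point satisfying (19) is $\epsilon$-accurate for $F$.

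**New coordinates require switches.** Choose the frame $(u_j)$ uniformly at random, and start the walk from $\pi$. Condition on the walk and on the algorithm's randomness. Put $k_0=1$. For $\tau\ge1$, let $k_\tau=k_{\tau-1}+1$ if worker $j_\tau$ holds link $k_{\tau-1}$, and let $k_\tau=k_{\tau-1}$ otherwise. In either case, $j_\tau$ does not hold link $k_\tau$. The increases occur alternately in $A$ and $B$, so
$$
k_t\le S_t(A,B)+2.
$$

Consider a modified oracle that, at step $\tau$, omits all links with index at least $k_\tau$. Under this oracle, a query $w$ at step $\tau$ depends only on $u_1,\dots,u_{k_\tau}$. Given these vectors, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$
\Pr\big(|\langle u_j,w\rangle|>\tfrac c2\|w\|\big)\le\frac4{c^2(p-N)}.
$$
The same holds for the output, with $\tau=t$. There are at most $(Qt+1)N$ such events. Choose $p$ so that their union has probability at most $1/4$.

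Outside this union, every omitted link held by the active worker has zero value and zero gradient at every query. By induction over the queries, the true and modified runs coincide. If in addition $k_t\le k$, the output satisfies (19), and the algorithm fails.

Success with probability $3/4$ therefore requires $\Pr(k_t>k)\ge1/2$. Hence $\mathbb ES_t(A,B)\ge(k-1)/2$. By Lemma 1,
$$
t\ge\frac{R(k-1)}4\ge\frac R4\Big(\sqrt{\frac{q\kappa}{32}}\,\ln\frac1{2\epsilon}-2\Big)\ge\frac{t_\star\sqrt\kappa}{23}\ln\frac1{2\epsilon}-t_{\rm hit}.
$$
Combining this with (18) proves the theorem. ∎

### B.6 Proof of Proposition 3

Take $K=\max\{1,\lceil48L\Delta/\epsilon\rceil\}$, $\Lambda=\log_2(4K)$ and $r=\lceil\log_2(24K)\rceil$. Run one epoch from $w^0=0$, with (6) replaced by $w^{k+1}=w^k-g^k/(2L)$. Output a uniformly chosen iterate among $w^0,\dots,w^{K-1}$.

Smoothness gives
$$
F(w^{k+1})\le F(w^k)-\frac{\|G^k\|^2}{4L}-\frac L2\|w^{k+1}-w^k\|^2+\frac{\|e^k\|^2}{4L}.
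$$
With ideal probes, (10) and (12) remain valid, since they do not use convexity. Also $\|\Gamma^k-\Gamma^j\|\le L\|w^k-w^j\|$. Orthogonality of the $\zeta^j$, followed by Cauchy–Schwarz within each dyadic interval, gives
$$
\sum_{k<K}\mathbb E\|e^k\|^2\le\sum_{j<K}b(j)\,\mathbb E\|\zeta^j\|^2\le\frac{L^2}{36\Lambda^3}\sum_{k<K}\mathbb E\|w^{k+1}-w^k\|^2.
$$
Summing the descent inequality yields
$$
\frac1K\sum_{k<K}\mathbb E\|G^k\|^2\le\frac{4L\Delta}K\le\frac\epsilon{12}.
$$
The passage to actual probes and the step count (17) are as in Appendix B.4. Rounding $K$ upward does not change the stated bound, because $t_\star\le\sqrt2\,t_{\rm hit}$. ∎

### B.7 Proof of Proposition 4

Here $\pi$ is uniform and $\mathcal L=P-I$. All inner products in this proof use the uniform distribution. Let $\varphi_k$ be orthonormal eigenfunctions of $P$, and put
$$
\mathcal G(x,y)=\sum_{k\ge2}\frac{\varphi_k(x)\varphi_k(y)}{1-\lambda_k}.
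$$
The average of $\|\mathcal G(\cdot,y)\|_u^2$ over $y$ is $Z$. By transitivity, each of these numbers equals $Z$.

The function $\mathcal G(\cdot,y)$ has mean zero and satisfies $(I-P)\mathcal G(\cdot,y)=n\mathbf 1_y-1$. It therefore differs from $-h_y$ by a constant. Inequality (8) gives $Z\le t_\star^2\ln(2n)$.

For the other direction, take disjoint sets with $|A|=|B|=qn$. Let $f=\mathbf 1_A-\mathbf 1_B$, and let $\chi(x)$ be the probability of reaching $A$ before $B$ from $x$. The quantity $\langle\chi,(I-P)\chi\rangle$ is the stationary probability that the walk is in $A$ and its next visit to $A\cup B$ is in $B$. It thus equals $1/R(A,B)$.

Write $(\mathcal Gf)(x)=\langle\mathcal G(x,\cdot),f\rangle$, so that $|(\mathcal Gf)(x)|\le\sqrt{2qZ}$. Since $f$ has mean zero, Cauchy–Schwarz gives
$$
q^2=\langle f,\chi\rangle^2\le\langle f,\mathcal Gf\rangle\,\langle\chi,(I-P)\chi\rangle\le\frac{2q\sqrt{2qZ}}{R(A,B)}.
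$$
Hence $\sqrt q\,R(A,B)\le\sqrt{8Z}$, and maximizing over $A$ and $B$ completes the proof. ∎
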